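# Distributed $k$-Means with a Locally Optimal Number of Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributed $k$-means algorithm SOCCER of Hess, Visbord and Sabato decides from the data when to stop. We ask whether an algorithm can stop as early as each dataset permits, and show that, in a local minimax sense, one can. On every dataset, our algorithm returns a constant-factor approximation using at most one round more than is necessary on that dataset or on a perturbation of it. The perturbation moves the points by a total squared distance of the order of the optimal cost. The comparison is with all algorithms that access points through distances, including those that know the perturbed dataset up to relabeling. Our coordinator needs a capacity larger than theirs by a factor polynomial in $k$ and logarithmic terms. With equal and sufficiently large capacities, we lose a factor of two in the number of rounds. Neither the extra round nor the perturbation can be removed. As an application, $2d+3$ rounds suffice for every dataset in $\mathbb R^d$, whereas SOCCER and $k$-means|| with capacity $n^\epsilon$ can need about $1/\epsilon$ rounds on the real line.

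## 1 Introduction

In the coordinator model of distributed clustering, $n$ points are split among machines. In each round, a coordinator collects a limited number of points and broadcasts some of them. Rounds require synchronization, so one wants to use few of them.

Hess, Visbord and Sabato (2022) proposed SOCCER, which collects $\tilde O(kn^\epsilon)$ points per round and needs about $1/\epsilon$ rounds in the worst case. Its distinguishing feature is a stopping rule that responds to the data. For example, it stops after one round on high-dimensional Gaussian mixtures. This raises a question that worst-case bounds do not address: *when an algorithm continues for another round, can we guarantee that the data made this necessary?*

The question needs care. A competitor designed for one exact dataset can read hints from negligible details of its distances, and we prove that no general algorithm can keep up with it. We therefore ask that the same number of rounds suffice when the points are moved by a total squared distance of the order of the optimal cost. In other respects the competitor is strong. It is told the perturbed dataset up to relabeling, it learns all distances from each point it collects, and it needs only a crude approximation.

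We give an algorithm, SQUASH (Subsample, QUAntize, haSH), that stops within one round of this benchmark on every dataset. SOCCER and $k$-means|| do not have this property.

Those algorithms treat a point according to its distance from the nearest center. SQUASH uses its whole vector of distances to the centers. In one round it finds every optimal cluster, except those whose vector nearly agrees with that of a much larger cluster. The main step of the analysis is a converse. We turn all these approximate agreements into exact ones simultaneously, while preserving the triangle inequality and moving each cluster by only a constant multiple of its own radius. On the resulting dataset, no competitor finds a cluster before SQUASH does.

**Our contribution.** We give what is, to our knowledge, the first distributed clustering algorithm whose number of rounds is matched, dataset by dataset, by a lower bound for all distance-based algorithms. The result is theoretical: the constants and powers of $k$ are not optimized, and we report no experiments. The proofs are in the appendix.

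## 2 Related work

Sampling and removing points goes back to Mettu and Plaxton (2004). Ene et al. (2011) used it to obtain a constant approximation in $O(1/\epsilon)$ rounds. SOCCER reduces the broadcast to $\tilde O(k)$ points per round and adds the stopping rule. We adopt its idea of clustering the sample at the coordinator and broadcasting only the centers.

The closest data-dependent bounds concern $k$-means|| (Bahmani et al., 2012). Let $\gamma$ be the ratio of the optimal $1$-means and $k$-means costs. Rozhoň (2020) proved that $O(\log\gamma/\log\log\gamma)$ rounds suffice with $k$ samples per round, and noted the bound $O(\log_{\ell/k}\gamma)$ for $\ell$ samples. His lower bounds, and those of Bachem et al. (2017), concern that algorithm on specially constructed datasets. Like them, we use geometric sequences in our examples.

Balcan et al. (2013), Chen et al. (2016) and Cohen-Addad et al. (2026) study worst-case total communication. Czumaj et al. (2026) obtain constant approximations in constantly many rounds of massively parallel computation. They use Euclidean coordinates and communication between machines, both of which are outside our model. Black et al. (2025) and Chakrabarty et al. (2026) study the worst-case round complexity of learning a partition.

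Our competitors make the one-versus-all distance queries of Voevodski et al. (2010). Competing against algorithms that know the input up to relabeling follows Afshani et al. (2017) and Grossman et al. (2020). Taking the worst case over a neighborhood is the local minimax approach of statistics; see Feldman et al. (2024) for a discussion.

We also use several standard tools: subsampling with randomly shifted grids from geometric streaming (Indyk, 2004; Frahling and Sohler, 2005), farthest-first traversal (Gonzalez, 1985), and weighted reclustering (Guha et al., 2003). Tracking which optimal clusters have been covered is as in Aggarwal et al. (2009).

## 3 Setting and notation

A dataset is a set $X$ of $n$ points with a pseudometric $\rho$, so duplicates are allowed. Nonzero input distances lie in $[1,\Delta]$ for a known $\Delta$, and $2\le k\le n$. Define
$$\mathsf{cost}(X,S):=\sum_{x\in X}\rho(x,S)^2,\qquad \Phi:=\min_{S\subseteq X,\ |S|\le k}\mathsf{cost}(X,S).$$
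We allow $\Phi=0$. For $f:X\to\mathbb R$, write $\|f\|:=(\sum_x f(x)^2)^{1/2}$. The notation $\tilde O$ hides powers of $\log(n\Delta/\delta)$, where $\delta$ is the failure probability.

The data is partitioned arbitrarily among machines, which communicate only with the coordinator. The coordinator has a centralized $\beta$-approximation algorithm $\mathcal A$ for $k$-means on multisets.

**Competitors.** The points receive the labels $1,\dots,n$ in uniformly random order. In each round, a *protocol of capacity $L$* selects at most $L$ labels. For each selected label it learns the *row* of that point, meaning its distances to all labeled points. The protocol may be randomized and adaptive, and its computation is unlimited. Let $Q_r$ be the set of points selected in its first $r$ rounds. Its centers must come from this set, and we let it use all of $Q_r$.

Consider any coordinator algorithm that collects at most $L$ points per round and accesses points only through $\rho$. When each machine holds one point, it can be simulated by such a protocol, however many numbers it exchanges. A remark in Appendix A.2 extends our lower bound to fewer machines.

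**The benchmark.** A pseudometric $\rho'$ on $X$ is a *$\lambda$-perturbation* if there is $u:X\to\mathbb R_{\ge0}$ with
$$\|u\|^2\le\lambda\Phi\qquad\text{and}\qquad |\rho'(x,y)-\rho(x,y)|\le u(x)+u(y)\quad\text{for all }x,y.$$
This is the effect of moving each $x$ by at most $u(x)$. Write $\mathsf{cost}'$ for the cost under $\rho'$.

**Definition 3.1.** $R_\lambda(X;L,\alpha)$ is the least $r\ge1$ such that, for every $\lambda$-perturbation $\rho'$, some protocol of capacity $L$ running on $(X,\rho')$ achieves $\mathsf{cost}'(X,Q_r)\le\alpha\Phi$ with probability at least $1/2$. The protocol may depend on $(X,\rho')$, but not on the labeling. We set $R:=R_{441}$.

The target $\alpha\Phi$ refers to the original optimum. Thus a perturbation cannot inflate the benchmark by making the optimal cost zero.

Ordinary approximation algorithms meet this target. To see this, let $\nu(x)$ be the distance from $x$ to its optimal center, and choose in each optimal cluster a point minimizing $\nu+u$. Every $x$ is within $\rho'$-distance $2(\nu(x)+u(x))$ of a chosen point. Hence the optimal cost of a $441$-perturbation is at most $1936\Phi$. An algorithm of capacity $L$ that gives an $\alpha$-approximation in $r$ rounds on all these perturbations therefore has $r\ge R(X;L,1936\alpha)$.

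## 4 The guarantees of SQUASH

**Theorem 4.1.** *Run SQUASH with an integer $L\ge k$ and $\delta\in(0,1)$, on any dataset $X$ and any partition. Let $I$ be its number of rounds and $C_{\rm out}$ its output. With probability at least $1-\delta$:*

- *$I\le R(X;L,L)+1$. More generally, $I\le q\cdot R(X;L^q,L)+1$ for every integer $q\ge1$.*
- *$|C_{\rm out}|\le k$ and $\mathsf{cost}(X,C_{\rm out})\le2200\beta\,\Phi$.*
- *In each round, the coordinator receives $\tilde O(\beta k^3L+k^6)$ points and broadcasts $\tilde O(k)$ points.*
- *In each round, each machine sends $\tilde O(k)$ numbers, of which the coordinator needs only the sums over machines.*

The competitor needs only cost $L\Phi$, while SQUASH achieves $O(\beta\Phi)$. In particular, the total squared movement in the perturbation is an $O(1/L)$ fraction of the cost that the competitor is allowed.

Suppose that $\beta$, $k$ and $\log(\Delta/\delta)$ are $n^{o(1)}$, and let $L=\tilde\Theta(kn^\epsilon)$ be the capacity of SOCCER. Then SQUASH has capacity $n^{\epsilon+o(1)}$, so the exponent is unchanged. Unlike the bound $I(80\beta+44)$ stated for SOCCER, its approximation factor does not grow with the number of rounds.

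One can also compare at equal capacity. If $K$ exceeds $\beta^2k^6$ by a sufficiently large polylogarithmic factor, take $L=\lceil\sqrt K\rceil$ and $q=2$. Then SQUASH receives at most $K$ points per round, and $I\le2R(X;K,L)+1$.

## 5 The SQUASH algorithm

Set
$$T:=\lfloor\log_2n\rfloor+2,\qquad M:=10^5\beta kLT.$$
A *width* is either $0$ or a power of two in $[1/(2n),2n\Delta]$. A *size* is a power of two in $[1,n]$. Given a set $S$, a width $\tau>0$ and shifts $\xi_s\in[0,1)$, the *signature* of $x$ is
$$\mathrm{sig}(x):=\big(\lfloor\rho(x,s)/\tau+\xi_s\rfloor\big)_{s\in S}.$$
For $\tau=0$, it is $(\rho(x,s))_{s\in S}$.

**Algorithm 1 (SQUASH).** Set $S_0:=\emptyset$ and $\phi_0:=\infty$. For $t=1,\dots,T$:

1. Set $N:=40k\big(M+3200k^2(|S_{t-1}|+1)^2\big)$.
2. For every width $\tau$ and size $w$, run $\lceil6\ln(kT/\delta)\rceil$ independent copies of the following trial, all in parallel.
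   - The coordinator announces independent uniform shifts $(\xi_s)_{s\in S_{t-1}}$ and a random hash function from signatures to $20k$ buckets. Any two distinct signatures collide with probability at most $1/(20k)$.
   - The machines mark each point independently with probability $1/w$. They hash the signatures of the marked points and report the bucket counts.
   - The coordinator collects the marked points of every bucket whose total count is at most $N$.
   - It keeps $21k$ of these points, or all if there are fewer, by repeatedly choosing a point farthest from those already kept in this trial.
3. The coordinator broadcasts the kept points and adds them to $S_{t-1}$ to form $S_t$.
4. The machines report their contributions to $\phi_t:=\mathsf{cost}(X,S_t)$ and to the number of points nearest to each $s\in S_t$.
5. The coordinator runs $\mathcal A$ on $S_t$ with these multiplicities. Let $C_t$ be the resulting centers and $W_t$ their cost on this multiset.
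6. If $\phi_{t-1}\le1000L(\phi_t+W_t)$, or if $t=T$, stop and return $C_t$.

Steps 4–6 are skipped if $S_t$ is empty, which happens only in the failure event.

The numbers in step 4 can be sent together with the bucket counts of the next round. So, after one initial count, each round consists of one exchange of points and one exchange of numbers, as in SOCCER.

The idea is that a much larger cluster is also much more concentrated, on the scale set by $\Phi$. At a suitable width, nearly all of it falls in one bucket. Skipping the crowded buckets then exposes the small clusters.

## 6 Main lemmas

Fix an optimal solution, with nonempty clusters $A_j$, centers $o_j$ and sizes $w_j$. Let $c(x)$ be the index of the cluster of $x$. Define the radius $\sigma_j$ by
$$\sigma_j^2:=\frac{2\big(\mathsf{cost}(A_j,\{o_j\})+\Phi/k\big)}{w_j}.$$
With $\nu(x):=\rho(x,o_{c(x)})$ and $\sigma(x):=\sigma_{c(x)}$, we have
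$$\|\nu\|=\sqrt\Phi,\qquad\|\sigma\|\le2\sqrt\Phi.\tag{1}$$

A set $S$ *covers* $j$ if $\rho(o_j,S)\le3\sigma_j$. Cluster $l$ *masks* $j$ with respect to $S$ if
$$w_l\ge Mw_j\qquad\text{and}\qquad|\rho(o_j,s)-\rho(o_l,s)|\le2\sigma_j\quad\text{for all }s\in S.$$
For the analysis, we continue the loop for all $T$ rounds, even after the output is returned.

**Lemma 6.1.** *With probability at least $1-\delta$, for every $1\le t\le T$, each cluster is either covered by $S_t$ or masked with respect to $S_{t-1}$.*

Call a run with this property *good*. The next lemma shows that, after a perturbation, masking is an obstacle for every protocol.

**Lemma 6.2.** *For every good run there is a $441$-perturbation $\rho'$ with the following property. Let $q\ge1$ be an integer, and run any protocol of capacity $L^q$ on $(X,\rho')$. With probability at least $0.99$, for all $1\le r\le T/q$,*
$$\sqrt{\mathsf{cost}(X,S_{qr})}\le\sqrt{\mathsf{cost}'(X,Q_r)}+21\sqrt\Phi.$$

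For $q=1$, this says that SQUASH keeps pace with the competitor after every round, with leading constant one. Under $\rho'$, each optimal cluster collapses to a single location. The competitor therefore works on noise-free data, and knows all cluster sizes and all distances between clusters.

## 7 Beyond worst-case: How early SQUASH stops

The first three bounds below show that SQUASH simultaneously has the kinds of round guarantees known for sample-and-remove algorithms and for $k$-means||. The fourth holds although SQUASH sees no coordinates and does not know $d$.

**Theorem 7.1.** *Let $V:=\min_{z\in X}\mathsf{cost}(X,\{z\})$. In every good run:*

1. *$I\le k+1$.*
2. *$I\le\log_Ln+2$.*
3. *$I\le\log_L(V/\Phi)+2$, if $\Phi>0$.*
4. *$I\le2d+3$, if $X\subseteq\mathbb R^d$ with the Euclidean distance.*

The earlier algorithms have no such bound in terms of the dimension.

**Theorem 7.2.** *Fix $\epsilon\in(0,1/2)$ and $\delta\in(0,1)$, and let $k$ be the largest integer smaller than $1/\epsilon$. There are arbitrarily large datasets on the real line on which SQUASH stops within three rounds in every good run, even with $L=k$. On these datasets, with probability $1-o(1)$, SOCCER with parameter $\epsilon$ runs for $k$ rounds, and $k$-means|| with oversampling parameter $n^{\epsilon+o(1)}$ needs at least $k-1$ rounds to obtain a finite approximation factor.*

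## 8 Limits of the guarantee

The extra round is the price of checking that no cluster was missed. The perturbation is needed because the exact dataset may contain hints.

**Theorem 8.1.**

1. *Let $L\ge5000$ and $n\ge20k$. There is a dataset $X$ with $R(X;L,L)=1$ for which the following holds. If a protocol of capacity at most $n/(20k)$ stops with a finite approximation factor with probability at least $0.9$ on every dataset, then on $X$ it uses a second round with probability at least $0.8$.*
2. *Fix $k\ge4$. For infinitely many $n$ there is a family of datasets, each with $R_0(X;k,1)\le4$, for which the following holds. Every protocol of capacity $o(n^{1/k})$ has, on some member of the family, cost $\Omega(n^{2/k})\,\Phi>0$ after $k-2$ rounds with probability $1-o(1)$.*

## 9 Conclusion

A single algorithm can match the local round complexity of $k$-means on every dataset, up to one unavoidable round. Up to perturbation and the capacity overhead, the only obstacle to fast clustering is a small cluster whose distances to the known centers match those of a much larger one. We do not know whether the constant $441$ can be made arbitrarily small, or how far the dependence of the capacity on $k$ can be reduced.

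## References

- P. Afshani, J. Barbay, T. Chan. Instance-optimal geometric algorithms. *JACM*, 2017.
- A. Aggarwal, A. Deshpande, R. Kannan. Adaptive sampling for k-means clustering. *APPROX*, 2009.
- O. Bachem, M. Lucic, A. Krause. Distributed and provably good seedings for k-means in constant rounds. *ICML*, 2017.
- B. Bahmani, B. Moseley, A. Vattani, R. Kumar, S. Vassilvitskii. Scalable k-means++. *PVLDB*, 2012.
- M.-F. Balcan, S. Ehrlich, Y. Liang. Distributed k-means and k-median clustering on general topologies. *NeurIPS*, 2013.
- H. Black, A. Mazumdar, B. Saha. Learning partitions with optimal query and round complexities. arXiv:2505.05009, 2025.
- D. Chakrabarty, A. Dudeja, D. Saulpic. Randomized algorithms for learning partitions with near optimal query complexity in constant rounds. arXiv:2608.02176, 2026.
- J. Chen, H. Sun, D. Woodruff, Q. Zhang. Communication-optimal distributed clustering. *NeurIPS*, 2016.
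- V. Cohen-Addad, L. Wang, D. Woodruff, S. Zhou. Distributed algorithms for Euclidean clustering. arXiv:2603.08615, 2026.
- A. Czumaj, S. Jiang, Y. Jin, J. Lou, W. Wang. Fully scalable MPC algorithms for Euclidean clustering: constant approximation in constant rounds. arXiv:2604.00954, 2026.
- A. Ene, S. Im, B. Moseley. Fast clustering using MapReduce. *KDD*, 2011.
- V. Feldman, A. McMillan, S. Sivakumar, K. Talwar. Instance-optimal private density estimation in the Wasserstein distance. arXiv:2406.19566, 2024.
- G. Frahling, C. Sohler. Coresets in dynamic geometric data streams. *STOC*, 2005.
- T. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 1985.
- T. Grossman, I. Komargodski, M. Naor. Instance complexity and unlabeled certificates in the decision tree model. *ITCS*, 2020.
- S. Guha, A. Meyerson, N. Mishra, R. Motwani, L. O'Callaghan. Clustering data streams: theory and practice. *IEEE TKDE*, 2003.
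- T. Hess, R. Visbord, S. Sabato. Fast distributed k-means with a small number of rounds. arXiv preprint, 2022.
- P. Indyk. Algorithms for dynamic geometric problems over data streams. *STOC*, 2004.
- R. Mettu, C. G. Plaxton. Optimal time bounds for approximate clustering. *Machine Learning*, 2004.
- V. Rozhoň. Simple and sharp analysis of k-means||. *ICML*, 2020.
- K. Voevodski, M.-F. Balcan, H. Röglin, S.-H. Teng, Y. Xia. Efficient clustering with limited distance information. arXiv:1009.5168, 2010.

## A Appendix

### A.1 Proof of Lemma 6.1

Condition on $S=S_{t-1}$, and let $j$ be a cluster that is not masked with respect to $S$. Consider a trial with $w_j/2<w\le w_j$ and $\sigma_j/2\le\tau\le\sigma_j$. Such a width exists. If $\Phi=0$, then $\sigma_j=0$. Otherwise $1\le\Phi\le n\Delta^2$, so $1/n\le\sigma_j\le2n\Delta$.

The definition of $\sigma_j$ and Markov's inequality give two facts, both trivial when $\Phi=0$. First, the *core* $\{x\in A_j:\nu(x)\le\sigma_j\}$ has at least $w_j/2$ points. Second, for every $a>0$,
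$$|\{x\in X:\nu(x)>a\sigma_j\}|\le\frac{kw_j}{2a^2}.\tag{2}$$

Call a cluster $l$ *heavy* if $w_l\ge Mw_j$. Let $\theta:=1/(40k(|S|+1))$. Let $Y$ consist of all points outside heavy clusters, together with all points $y$ with $\nu(y)>\theta\tau$. By (2) with $a=\theta/2$,
$$|Y|\le kMw_j+2kw_j/\theta^2=Nw_j/40.$$

Consider the following five events.

1. Some core point is marked. This fails with probability at most $e^{-1/2}$. Let $x$ be the first marked core point in a fixed order.
2. At most $20k$ marked points have $\nu>\sigma_j$. By (2), their expected number is at most $k$, so this fails with probability at most $1/20$.
3. At most $N$ points of $Y$ are marked. Their expected number is at most $N/20$, so this fails with probability at most $1/20$.
4. Every $y\notin Y$ has the same signature as $o_{c(y)}$. This is automatic if $\tau=0$. Otherwise, it holds if each number $\rho(o_l,s)/\tau+\xi_s$ is farther than $\theta$ from every integer. So it fails with probability at most $2\theta k|S|\le1/20$.
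5. No center of a heavy cluster hashes to the bucket of $x$.

To bound the last event, let $l$ be heavy. It does not mask $j$, so some $s\in S$ satisfies $|\rho(o_j,s)-\rho(o_l,s)|>2\sigma_j$. Then $|\rho(x,s)-\rho(o_l,s)|>\sigma_j\ge\tau$, so $x$ and $o_l$ have different signatures. The hash function is independent of the marks and shifts. Hence, given event 1, event 5 fails with probability at most $1/20$.

All five events hold with probability at least $1-e^{-1/2}-1/5>1/6$. Suppose they do. By events 4 and 5, all marked points in the bucket of $x$ belong to $Y$. By event 3, this bucket is collected.

By event 2, the collected points lie in $k$ balls of radius $\sigma_j$ and at most $20k$ singletons. Thus they do not contain $21k+1$ points with pairwise distances greater than $2\sigma_j$. It follows that farthest-first traversal keeps a point within $2\sigma_j$ of $x$. This point covers $j$.

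The probability that all repetitions fail is at most $\delta/(kT)$. A union bound over $j$ and $t$ completes the proof. ∎

### A.2 Proof of Lemma 6.2

Fix a good run. We organize its masks, construct the perturbation, and then analyze an arbitrary protocol.

**Step 1: Chains of masks.** If $l$ masks $j$, then
$$\sigma_l^2\le\frac{2(k+1)\Phi}{kw_l}\le\frac{k+1}{M}\sigma_j^2\le\frac{\sigma_j^2}{9}.\tag{3}$$

Let the *time* $t_j$ be the first $t$ for which $S_t$ covers $j$. Suppose that $t_j>t$, where $1\le t\le T$. Then some $l$ masks $j$ with respect to $S_{t-1}$. Moreover $t_l\ge t$, since otherwise
$$\rho(o_j,S_{t-1})\le3\sigma_l+2\sigma_j\le3\sigma_j.$$
Iterating gives $t+1$ clusters, each at least $M$ times larger than the previous one. So $t<k$ and $M^t\le n$. Consequently, for all $j$,
$$t_j\le\min\{k,\lfloor\log_Mn\rfloor+1\}\le T-1.\tag{4}$$

Choose $y_j\in S_{t_j}$ with $\rho(y_j,o_j)\le3\sigma_j$. If $t_j\ge2$, choose a cluster $p(j)$ that masks $j$ with respect to $S_{t_j-2}$. As shown above, $t_{p(j)}\ge t_j-1$.

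For $t\ge0$, let $\pi_t(j)$ be the first member of the sequence $j,p(j),p(p(j)),\dots$ whose time is at most $t+1$. It exists because sizes increase along the sequence, which therefore ends at a cluster of time $1$. These maps have three properties.

- **(P1)** If $t'\le t$, then $\pi_{t'}\circ\pi_t=\pi_{t'}$.
- **(P2)** If $t_j\le t$, then $\pi_t(j)=j$. Otherwise, $\pi_t(j)$ has time exactly $t+1$ and size at least $M^{t_j-t-1}w_j$.
- **(P3)** For all $s\in S_t$, $\ |\rho(s,y_j)-\rho(s,y_{\pi_t(j)})|\le7\sigma_j$.

(P1) is immediate. (P2) holds because each application of $p$ lowers the time by at most one and multiplies the size by at least $M$.

For (P3), assume $\pi_t(j)\ne j$. Each cluster $i$ preceding $\pi_t(j)$ in the sequence has $t_i\ge t+2$, so $p(i)$ masks it with respect to $S_t$. By (3),
$$|\rho(s,o_j)-\rho(s,o_{\pi_t(j)})|\le2\sigma_j(1+1/3+1/9+\cdots)=3\sigma_j.$$
Replacing the two centers by $y_j$ and $y_{\pi_t(j)}$ adds at most $3\sigma_j+3\sigma_{\pi_t(j)}\le4\sigma_j$.

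**Step 2: Making the agreements exact.** For each $t$, consider the complete graph on the clusters. Give the edge $\{i,j\}$ length $0$ if $\pi_t(i)=\pi_t(j)$, and length $\rho(y_i,y_j)+7\sigma_i+7\sigma_j$ otherwise. Let $\mu_t$ be its shortest-path pseudometric. By (P1), $\mu_{t'}\le\mu_t$ whenever $t'\le t$. Define
$$\mu(i,j):=\min_a\big[\mu_{t_a}(a,i)+\mu_{t_a}(a,j)\big],\qquad\rho'(x,x'):=\mu(c(x),c(x')),\tag{5}$$
where $a$ ranges over all clusters.

*The function $\mu$ is a pseudometric.* It is symmetric and nonnegative, and the choice $a=i$ gives $\mu(i,i)=0$. Let $a$ and $b$ attain the minima for $\mu(i,j)$ and $\mu(j,l)$. By symmetry, assume $t_a\le t_b$. Then $\mu(j,l)\ge\mu_{t_b}(j,l)\ge\mu_{t_a}(j,l)$, so
$$\mu(i,j)+\mu(j,l)\ge\mu_{t_a}(a,i)+\mu_{t_a}(a,l)\ge\mu(i,l).$$

*The perturbation is small.* Fix $a$, and let $f(j):=\rho(y_a,y_{\pi_{t_a}(j)})$. Then $f(a)=0$, and (P3) gives $|f(j)-\rho(y_a,y_j)|\le7\sigma_j$. Also, $f(i)=f(j)$ whenever $\pi_{t_a}(i)=\pi_{t_a}(j)$. So across each edge of the graph defining $\mu_{t_a}$, the function $f$ changes by at most the length of the edge. Therefore
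$$\mu_{t_a}(a,j)\ge f(j)\ge\rho(y_a,y_j)-7\sigma_j.\tag{6}$$
Using (6) in (5) for a lower bound, and the choice $a=i$ for an upper bound, we obtain
$$|\mu(i,j)-\rho(y_i,y_j)|\le7\sigma_i+7\sigma_j.$$
Since $\rho(x,y_{c(x)})\le\nu(x)+3\sigma(x)$, the perturbation condition holds with $u:=\nu+10\sigma$. By (1), $\|u\|\le21\sqrt\Phi$.

*The agreements are exact.* In (5), a term with $t_a>t_i$ is at least $\mu_{t_i}(i,j)$, which is the term for $a=i$. So when $t_i\le t$, the minimum may be restricted to clusters $a$ with $t_a\le t$. For these $a$, (P1) gives $\mu_{t_a}(j,\pi_t(j))=0$. Hence
$$\mu(i,j)=\mu(i,\pi_t(j))\qquad\text{whenever }t_i\le t.\tag{7}$$

The same restriction, together with (6), gives $\mu(i,j)\ge\rho(y_j,S_t)-7\sigma_j$ whenever $t_i\le t$. Let $X_t$ be the union of the clusters of time at most $t$. We conclude that, for $t\ge1$ and all $x$,
$$\rho(x,S_t)\le\rho'(x,X_t)+u(x).\tag{8}$$

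**Step 3: No protocol gets ahead.** Fix the coins of the protocol, so that only the labeling is random. Let $E_r$ be the event that $Q_{r'}\subseteq X_{qr'}$ for all $r'\le r$. Let $\mathcal I_t$ be the list that gives, for each label, the value $\pi_t(c(x))$ of its point $x$.

By (P1), $\mathcal I_t$ determines all earlier lists. By (P2), it determines which labels belong to $X_t$, and their clusters. By (7), it also determines the rows of those labels. By induction on $r$, the list $\mathcal I_{qr}$ therefore determines whether $E_r$ holds and, if so, which labels are selected in round $r+1$.

Put $t=qr$ and condition on $\mathcal I_t$. A label with value $l$ belongs to a uniformly random point of $\{x:\pi_t(c(x))=l\}$. This set contains $A_l$. By (P2), each of its clusters with time greater than $t+q$ has size at most $M^{-q}w_l$. So the point lies outside $X_{t+q}$ with probability at most $kM^{-q}$. Thus
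$$\Pr[E_r\setminus E_{r+1}]\le k(L/M)^q\le kL/M.$$

With probability at least $1-TkL/M\ge1-10^{-5}$, the event $E_r$ holds for all $r\le T/q$. In that case, (8) gives $\rho(x,S_{qr})\le\rho'(x,Q_r)+u(x)$ for all $x$. Taking norms proves the lemma. ∎

**Remark (fewer machines).** Let $w_{\min}:=\min_jw_j$. The lemma also holds for a suitable partition into at most $4(n/w_{\min})\log_2(n+1)$ machines, each of which may compare its own points.

Take the largest $a$ with $b:=2^a-1\le w_{\min}$. For each $0\le i<a$, give cluster $j$ a total of $\lfloor w_j/b\rfloor$ machines of load $2^i$, and one more if bit $i$ of $w_j\bmod b$ is set. For each load, cluster $j$ then has between $w_j/(2b)$ and $2w_j/b$ machines. Order the machines randomly. Under $\rho'$, the points on a machine coincide, so the machine acts as a single label with a visible load. Conditioning also on the loads multiplies the failure bound in Step 3 by at most four.

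### A.3 Proof of Theorem 4.1

Assume that the run is good. The largest cluster has no mask, so $S_1\ne\emptyset$. Put $U_t:=\phi_t+W_t$. The triangle inequality gives
$$\Phi\le\mathsf{cost}(X,C_t)\le2U_t.\tag{9}$$
On the multiset of step 5, the optimal centers have cost at most $2(\phi_t+\Phi)$. Moving each center to its nearest point in the multiset multiplies this cost by at most four. Hence $W_t\le8\beta(\phi_t+\Phi)$, and
$$U_t\le9\beta(\phi_t+\Phi).\tag{10}$$

**Rounds.** By (9) and the stopping rule,
$$\phi_t\le500L\Phi\quad\Longrightarrow\quad I\le t+1.\tag{11}$$
Let $r=R(X;L^q,L)$. If $qr\ge T$, the claim is trivial. Otherwise, take $\rho'$ from Lemma 6.2. Some protocol achieves $\mathsf{cost}'(X,Q_r)\le L\Phi$ with probability at least $1/2$. With positive probability, the conclusion of that lemma holds as well. Our run is fixed, so
$$\phi_{qr}\le(\sqrt L+21)^2\Phi\le484L\Phi.$$
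By (11), $I\le qr+1$.

**Cost.** If $S_t$ covers every cluster, then
$$\phi_t\le\|\nu+3\sigma\|^2\le49\Phi.\tag{12}$$
By (4), this holds for $t=T-1$. So the inequality in step 6 holds when the algorithm stops, even if $I=T$. Also $I\ge2$, since $\phi_0=\infty$.

Let $t\ge2$. If $S_t$ does not cover $j$, take a cluster $l$ that masks it with respect to $S_{t-1}$. Then $\rho(o_j,S_t)\le\rho(o_l,S_{t-1})+2\sigma_j$, and
$$w_j\,\rho(o_l,S_{t-1})^2\le\frac{w_l}{M}\,\rho(o_l,S_{t-1})^2\le\frac{2(\phi_{t-1}+\Phi)}{M}.$$
Combining the covered and uncovered clusters gives $\sqrt{\phi_t}\le7\sqrt\Phi+\sqrt{2k(\phi_{t-1}+\Phi)/M}$. Hence
$$\phi_t\le99\Phi+\frac{4k}{M}\phi_{t-1}.\tag{13}$$

The stopping inequality and (10) give $\phi_{I-1}\le9000\beta L(\phi_I+\Phi)$. Since $T\ge2$, (13) yields $\phi_I\le99\Phi+0.18(\phi_I+\Phi)$, so $\phi_I\le121\Phi$. By (9) and (10), the output cost is at most $18\beta\cdot122\Phi\le2200\beta\Phi$.

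**Communication.** Each round has $H=O(\log(n\Delta)\log n\log(kT/\delta))$ trials. The coordinator broadcasts at most $21kH$ points per round, so $|S_t|\le21kHT$. It receives at most $20kNH=\tilde O(\beta k^3L+k^6)$ points per round. Each machine sends $20kH+|S_t|+1$ numbers, and these are used only through their sums. ∎

### A.4 Proof of Theorem 7.1

Parts 1 and 2 follow from (4), (11) and (12).

**Part 3.** Let $z$ attain $V$, and note that $V\ge\Phi$. The clusters not covered by $S_1$ contain at most $kn/M\le n/2$ points. The others satisfy
$$\sum_{j:\,t_j=1}w_j\,\rho(y_j,z)^2\le(\sqrt V+7\sqrt\Phi)^2\le64V.$$
So some $y\in S_1$ has $n\rho(y,z)^2\le128V$, and $\phi_1\le(1+\sqrt{128})^2V\le152V$. Iterating (13) gives $\phi_t\le100\Phi+152VL^{1-t}$. This is at most $500L\Phi$ once $t\ge\max\{1,\log_L(V/\Phi)\}$. Now apply (11).

**Part 4.** Put $t:=2d+2$ and suppose that $I>t+1$. We will find $d+1$ linearly independent vectors in $\mathbb R^d$.

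By (11), $\phi_t>500L\Phi$. So some cluster $j$ has $\rho(y_j,S_t)>7.5\sqrt L\,\sigma_j$, since otherwise (1) would give $\sqrt{\phi_t}\le(7+15\sqrt L)\sqrt\Phi\le22\sqrt{L\Phi}$. In particular $t_j>t$, and (4) gives $d<k\le L$.

Let $i:=\pi_{t-1}(j)$, which has time $t$ and so differs from $j$. By (3), $\sigma_i\le\sigma_j/(316\sqrt L)$. By (P3),
$$D:=\rho(y_i,S_{t-1})>0.5\sqrt L\,\sigma_j\ge158L\sigma_i.$$

For $0\le a\le t-1$, let $z_a:=y_{\pi_a(i)}\in S_{a+1}$. For $a\le t-2$, let $D_a:=\rho(z_a,y_i)\ge D$. By (P3),
$$|\rho(z_a,z_b)-D_a|\le7\sigma_i\qquad\text{for all }a<b\le t-1.\tag{14}$$

Consider the vectors $v_a:=z_a-z_{a+1}$ for $a=0,2,\dots,2d$. By (14), $|v_a|\ge0.9D_a>0$. For two such indices $a<b$,
$$2\langle v_a,v_b\rangle=\big[\rho(z_a,z_{b+1})^2-\rho(z_a,z_b)^2\big]-\big[\rho(z_{a+1},z_{b+1})^2-\rho(z_{a+1},z_b)^2\big].$$
By (14), the brackets have absolute values at most $28\sigma_iD_a$ and $28\sigma_iD_{a+1}$. Also $D_{a+1}\le|v_a|+D_a\le3D_a$. Therefore
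$$\frac{|\langle v_a,v_b\rangle|}{|v_a||v_b|}\le\frac{56\sigma_i}{0.81D}<\frac1{2L}.$$
Since $d<L$, the Gram matrix of the $d+1$ normalized vectors is strictly diagonally dominant. The vectors are thus linearly independent, a contradiction. ∎

### A.5 Proof of Theorem 7.2

Let $X$ contain $b^j$ copies of the number $j$, for $j=1,\dots,k$, and let $b\to\infty$. Then $\Phi=0$ and $n=\Theta(b^k)$. Since $k\epsilon<1$, we have $n^{\epsilon+o(1)}=o(b)$.

In a good run of SQUASH, $S_1$ contains a copy of $k$. The locations have distinct distances from $k$, and all radii are zero. So no cluster is masked with respect to $S_1$. Hence $\phi_2=0$ and $I\le3$.

In each round, SOCCER draws two uniform samples of expected size $\eta=\Theta(n^\epsilon)$ from the remaining points. It computes centers from the first, and removes the points whose squared distance to them is at most a multiple of their truncated cost on the second. It continues while more than $\eta$ points remain.

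Suppose that the locations $1,\dots,j$ remain. With probability $1-o(1)$, both samples are nonempty and contain only copies of $j$. The threshold is then zero, so exactly the location $j$ is removed. Since $b>\eta$, the loop runs $k$ times.

For $k$-means||, the initial center is a copy of $k$ with probability $1-o(1)$. Nonzero squared distances lie in $[1,k^2]$. With oversampling parameter $\ell=o(b)$, the expected number of points sampled in a round outside the most populous uncovered location is $O(\ell k^2/b)=o(1)$. Thus, with probability $1-o(1)$, each of the first $k-2$ rounds covers at most one new location, and the cost remains positive. ∎

### A.6 Proof of Theorem 8.1

**Part 1.** Let $X$ consist of $n-2k$ copies of a point $o$, and $2k$ further points, each at distance $1$ from all other points. Then $\Phi=k+1$.

Given a $441$-perturbation, put $g:=\rho(\cdot,o)+u$. Then $\|g\|\le(\sqrt2+21)\sqrt\Phi\le23\sqrt\Phi$, and $\rho'(x,z)\le g(x)+g(z)$. A single uniformly random center therefore has expected cost at most $4\|g\|^2\le2116\Phi$. Markov's inequality gives $R(X;L,L)=1$.

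Let $X^*$ be obtained by making the $2k$ further points coincide. Its optimal cost is zero. Run the protocol on $X$ and $X^*$ with the same coins and labels. With probability at least $0.9$, its first round selects only copies of $o$, and it then sees the same rows in both runs. Stopping in this situation is an error on $X^*$, so it happens with probability at most $0.1$. Hence the protocol stops within one round on $X$ with probability at most $0.2$.

**Part 2.** Let $b\to\infty$. Take locations $c_1,\dots,c_k$, where $c_j$ has $b^{k-j+1}$ copies, and single points $a_1,\dots,a_b$. Define
$$\rho(c_j,c_l)=b+\min\{j,l\}\quad(j\ne l),\qquad\rho(a_i,a_{i'})=2\quad(i\ne i'),$$
$$\rho(a_i,c_1)=1+i/b,\qquad\rho(a_i,c_j)=b+1\quad(j\ge2).$$
Call this the *plain* dataset. The family has one member for each $i^*\in\{1,\dots,b\}$, obtained by changing $\rho(a_{i^*},c_k)$ to $b+2$.

The triangle inequality holds for large $b$. Indeed, distances within $\{c_1,a_1,\dots,a_b\}$ lie in $[1,2]$, and the distances from two of these points to any other location differ by at most $1$. All remaining nonzero distances lie in $[b+1,b+k]$. For large $b$, the optimal centers are $c_1,\dots,c_k$, with $b\le\Phi\le4b$. Also $n=\Theta(b^k)$.

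A protocol that knows $i^*$ proceeds as follows. It selects any label, which is a copy of $c_1$ with probability $1-o(1)$. That row identifies $a_{i^*}$, which it selects in round two. The row of $a_{i^*}$ identifies $c_k$, which it selects in round three. The row of $c_k$ identifies all remaining locations, which it selects in round four. Hence $R_0(X;k,1)\le4$.

Now take any protocol of capacity $o(b)$, and choose $i^*$ uniformly. Its run agrees with its run on the plain dataset until it selects $a_{i^*}$ or a copy of $c_k$. The plain run is independent of $i^*$, so it selects $a_{i^*}$ within $k-2$ rounds with probability $o(1)$.

Before round $t$ of the plain run, reveal the labels of all the $a_i$ and of the copies of $c_1,\dots,c_t$. This information determines the rows of all those points. Conditionally on it, any other label is a copy of $c_{t+1}$ except with probability $O(1/b)$. By induction, with probability $1-o(1)$, the first $t$ rounds select no copy of $c_j$ with $j>t+1$.

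Thus, with probability $1-o(1)$, no copy of $c_k$ is selected in $k-2$ rounds. The cost is then at least $b^3\ge b^2\Phi/4$. Averaging over $i^*$ gives the required member of the family. ∎
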